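\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Short Proofs of the One-Shot Wyner--Ziv\\ Bounds for a Uniform Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\"Ulger and Erkip bounded the one-shot entropy--distortion function of a uniform source under absolute error when the decoder sees the source plus uniform noise of width $0<\alpha\le 1/2$, modulo one. We give short, self-contained proofs of both of their bounds. For achievability, we show that the absolute error of their code is distributed, given the index, as the minimum of two independent uniform variables. The converse follows from a single tail estimate, which also strengthens it: no averaging over the side information and no convex envelope are needed. The same estimate gives their formula for uniformly quantized side information, in which the rate is the entropy conditioned on the side information.
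\end{abstract}

\section{Introduction}

Side information (SI) at the decoder can lower the rate needed to describe a source even if the encoder never observes it. Slepian and Wolf~\cite{SW} established this for lossless coding and Wyner and Ziv~\cite{WZ} for lossy coding, in both cases for long blocks. In the one-shot problem a single sample is quantized, and the rate is taken to be the entropy of the index.

For a uniform source without SI, Gy\"orgy and Linder~\cite{GL} determined the best trade-off between entropy and distortion. Wagner and Ball\'e~\cite{WB} used their result to benchmark neural compressors on the sawbridge process. \"Ulger and Erkip~\cite{UE} then added SI, either quantized or noisy. Their main result is a pair of bounds for noisy SI \cite[Thms.~3 and~4]{UE}, and theirs are the only earlier proofs of these bounds that we know of. For achievability, they find the piecewise linear density of the SI given a quantization cell and integrate an overlap length against it. For the converse, they reveal the SI to the encoder and compare a source on two intervals with a source on one, by a case analysis on the medians of the cells.

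We replace each argument by one observation.
\begin{itemize}
\item \emph{Achievability.} For a uniform point of an interval, the distance to the midpoint has the same law as the distance to the complement. For an intersection of two intervals, the latter is a minimum of two distances. In the code of~\cite{UE}, one depends only on the source and the other only on the noise, so they are independent.
\item \emph{Converse.} With the index frozen, the decoder is an estimator based on the SI alone, and such an estimator is seldom close to the source. This uses only a bound on the conditional density, so the shape of the support is irrelevant. The resulting bound implies that of~\cite{UE} and is strictly larger at some distortions.
\end{itemize}

The code we analyze is that of~\cite{UE}, a scalar form of the coset binning in~\cite{PR}. Bounding the distortion of a cell through its probability is the reduction used without SI in~\cite{GL,WB}, and bounding the probability of a distortion ball is a standard converse device; see, e.g.,~\cite{KV}. What we add to these ideas is to apply them without conditioning on the SI. Neither of our two proofs uses the formula of~\cite{GL}. Since that formula is needed to evaluate the converse, we include a short proof of it too.

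Section~\ref{sec:model} fixes the notation, Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:disc} compares the bounds. The point-to-point formula is proved in the Appendix.

\section{System Model}\label{sec:model}

The source is $X\sim\mathrm{Unif}([0,1))$ and reconstructions lie in $[0,1]$. All maps are measurable and logarithms are binary. We write $a\wedge b=\min(a,b)$, and $\{x\}$ for the fractional part of $x$.

\begin{defn}\label{def:si}
A code with decoder-only SI $Y$ sends an index $M=f(X)\in\N$ and outputs $\hat X=g(M,Y)$. The entropy--distortion function $H_{SI}(\Delta)$ is the infimum of $H(M)$ over such codes with $\E|X-\hat X|\le\Delta$. For constant $Y$ it is the point-to-point function, denoted by $H^U(\Delta)$.
\end{defn}

\begin{defn}\label{def:c}
A conditional code sends $M=f(X,Y)\in\N$ and outputs $\hat X=g(M,Y)$. The conditional entropy--distortion function $H_C(\Delta)$ is the infimum of $H(M|Y)$ over such codes with $\E|X-\hat X|\le\Delta$.
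\end{defn}

An empty infimum is $+\infty$. The function $H^U$ is nonincreasing and vanishes on $[1/4,\infty)$, and the same is true of its lower convex envelope $\breve H^U$.

The two SI models of~\cite{UE}, indicated by superscripts $q$ and $n$, are
\[
Y_q=\lfloor KX\rfloor+1,\qquad Y_n=X+Z \pmod 1 .
\]
Here $K\ge1$ is an integer, and $Z\sim\mathrm{Unif}([-\alpha/2,\alpha/2])$ is independent of $X$, with $0<\alpha\le1/2$. (If $\alpha=0$, the decoder knows $X$ and no rate is needed.) Given $Y_q$, the source is uniform on an interval of length $1/K$. For noisy SI, view $[0,1)$ as a circle of circumference one. Then $Y_n$ is uniform, and given $Y_n=y$ the source is uniform on the open arc $B_y$ of length $\alpha$ centered at $y$. The distortion $|X-\hat X|$ is always measured on the real line.

A probability vector $P=(p_1,p_2,\dots)$ cuts $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $p_i$. The \emph{interval quantizer} of $P$ sends $i$ when $X\in I_i$ and outputs the midpoint of $I_i$. It has entropy $H(P)$ and distortion $\frac14\sum_ip_i^2$. For $p\in(0,1]$ we put
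\begin{gather*}
N=\lfloor 1/p\rfloor,\qquad q=1-Np,\qquad
P_p=(\underbrace{p,\dots,p}_{N},q),\\
h(p)=H(P_p)=-Np\log p-q\log q .
\end{gather*}

\section{Main Results}\label{sec:main}

All of our converses come from the following lemma.

\begin{lem}\label{lem:tail}
Let $S$ be a real random variable whose conditional density given $T$ is at most $1/a$. Let $M$ be any $\N$-valued random variable, and put $p_i=\Prob[M=i]$. If $\E|S-g(M,T)|\le\Delta$ for some $g$, then
\[
\frac14\sum_ip_i^2\le\frac{\Delta}{a}
\qquad\text{and}\qquad
H(M)\ge H^U(\Delta/a).
\]
\end{lem}

\begin{proof}
Let $W=|S-g(M,T)|$. For each fixed $i$ and $t\ge0$, the density bound gives
\[
\Prob[M=i,\,W\le t]\le\Prob\big[|S-g(i,T)|\le t\big]\le 2t/a .
\]
Therefore
\begin{align*}
\Delta&\ge\sum_i\int_0^\infty\Prob[M=i,\,W>t]\,dt\\
&\ge\sum_i\int_0^{ap_i/2}\Big(p_i-\frac{2t}{a}\Big)dt
=\frac a4\sum_ip_i^2 .
\end{align*}
The interval quantizer of $(p_i)$ is thus a point-to-point code with entropy $H(M)$ and distortion at most $\Delta/a$. The second claim follows from the definition of $H^U$.
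\end{proof}

The function $H^U$ has a known closed form. We need it only for numerical values and to see that the optimum in Theorem~\ref{thm:q} is attained.

\begin{thm}[\cite{GL,WB}]\label{thm:ptp}
For $0<\Delta\le1/4$, the equation $Np^2+q^2=4\Delta$ has exactly one solution $p\in(0,1]$. The interval quantizer of $P_p$ is optimal, so that $H^U(\Delta)=h(p)$. Moreover, $H^U:[0,\infty)\to[0,\infty]$ is continuous, with $H^U(0)=\infty$.
\end{thm}

\begin{proof}
A proof is given in the Appendix.
\end{proof}

\subsection{Quantized Side Information}

The encoder can compute $Y_q$ from $X$, so it can choose its lossless code according to $Y_q$ and pay only $H(M|Y_q)$. For this reason \cite{UE} identifies the decoder-only problem with the conditional one. Part~(a) below is \cite[Thm.~2]{UE} under that convention. Part~(b) gives the answer when the rate is $H(M)$, as in Definition~\ref{def:si}. The two values can differ (Section~\ref{sec:disc}).

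\begin{thm}[Quantized Side Information]\label{thm:q}
Let $K\ge1$ be an integer and let $\Delta>0$.

(a) The least value of $H(M|Y_q)$ at distortion at most $\Delta$ is the same for decoder-only and conditional codes, namely
\begin{equation}\label{eq:q}
H_C^q(\Delta)=\min\ \frac1K\sum_{k=1}^KH^U(K\Delta_k),
\end{equation}
where the minimum is over $\Delta_k\ge0$ with $\frac1K\sum_k\Delta_k\le\Delta$.

(b) With rate $H(M)$, we have $H_{SI}^q(\Delta)=H^U(K\Delta)$.
\end{thm}

\begin{proof}
(a) The two classes of codes coincide, since $f(X,Y_q)$ is a function of $X$. Given a code, let $\Delta_k$ be its distortion conditioned on $Y_q=k$. Under this conditioning, Lemma~\ref{lem:tail} with $a=1/K$ gives $H(M|Y_q=k)\ge H^U(K\Delta_k)$. Averaging over $k$ proves ``$\ge$'' in~\eqref{eq:q}.

The minimum exists by continuity and compactness. It is finite, so a minimizer has every $\Delta_k>0$. When $Y_q=k$, apply an optimal point-to-point code for distortion $K\Delta_k$ to the uniform variable $\{KX\}$. Rescaling its output divides the error by $K$, so this code attains~\eqref{eq:q}.

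(b) Lemma~\ref{lem:tail} with $T=Y_q$ and $a=1/K$ gives ``$\ge$''. For ``$\le$'', apply one optimal code for distortion $K\Delta$ to $\{KX\}$, whatever the value of $Y_q$.
\end{proof}

\begin{cor}[{\cite[Cor.~1]{UE}}]
For $\Delta>0$,
\[
\breve H^U(K\Delta)\le H_C^q(\Delta)\le H^U(K\Delta).
\]
\end{cor}

\begin{proof}
For the upper bound, take $\Delta_k=\Delta$ in~\eqref{eq:q}. For the lower bound, use $H^U\ge\breve H^U$, Jensen's inequality and the monotonicity of $\breve H^U$.
\end{proof}

\subsection{Noisy Side Information}

We now turn to the main result of~\cite{UE}, beginning with the upper bound \cite[Thm.~3]{UE}.

\begin{thm}[Achievability for Noisy Side Information]\label{thm:ach}
Let $0<\alpha\le1/2$, $0<p<1-\alpha$ and $L=\lfloor(1-p)/\alpha\rfloor$. Put
\[
\varphi(r)=3r\Big(\frac rL\wedge\alpha\Big)
-\frac L\alpha\Big(\frac rL\wedge\alpha\Big)^3 .
\]
If $12\Delta=N\varphi(p)+\varphi(q)$, then $H_{SI}^n(\Delta)\le h(p)$.
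\end{thm}

\begin{proof}
Let $I_i$ be the intervals of $P_p=(p_i)$, and send $M=i$ when $\{LX\}\in I_i$. Then $H(M)=h(p)$. The set mapped to $i$ consists of $L$ intervals of length $p_i/L$, which we call cells. Around the circle they are separated by gaps of length $(1-p_i)/L\ge\alpha$, so the open arc $B_{Y_n}$ cannot reach across a gap. Hence, given $(M,Y_n)$, the source is uniform on a single real interval $J=C\cap B_{Y_n}$, where $C$ is the cell containing $X$. Let $\hat X$ be the midpoint of $J$.

Write $\dist$ for distance on the circle. Given $(M,Y_n)$, both $|X-\hat X|$ and $\dist(X,J^c)$ are uniform on $[0,|J|/2]$. They therefore also have the same law given $M$ alone. Since $J^c=C^c\cup B_{Y_n}^c$,
\[
\dist(X,J^c)=\dist(X,C^c)\wedge\big(\alpha/2-|Z|\big).
\]
On the right, the first term is a function of $X$ and the second is a function of $Z$. Given $M=i$, they are thus independent, and they are uniform on $[0,w/2]$ and $[0,\alpha/2]$, where $w=p_i/L$. With $m=w\wedge\alpha$, we get
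\begin{align*}
\E\big[|X-\hat X|\,\big|\,M=i\big]
&=\int_0^{m/2}\Big(1-\frac{2t}{w}\Big)\Big(1-\frac{2t}{\alpha}\Big)dt\\
&=\frac m4-\frac{m^3}{12w\alpha}=\frac{\varphi(p_i)}{12p_i}.
\end{align*}
Multiplying by $p_i$ and summing over the indices with $p_i>0$ gives $\E|X-\hat X|=\Delta$.
\end{proof}

The lower bound of \cite[Thm.~4]{UE} is $H_{SI}^n(\Delta)\ge\Lambda(\Delta)$, with
\begin{equation}\label{eq:lambda}
\Lambda(\Delta)=\inf_{\delta}\int_0^1H^U\Big(\frac{\delta(y)}{\alpha}\Big)dy,
\end{equation}
the infimum being over functions $\delta\ge0$ with $\int_0^1\delta(y)\,dy\le\Delta$. We obtain it from a stronger and simpler inequality.

\begin{thm}[Converse for Noisy Side Information]\label{thm:conv}
For $0<\alpha\le1/2$ and $\Delta\ge0$,
\[
H_{SI}^n(\Delta)\ge H^U(\Delta/\alpha)\ge\Lambda(\Delta).
\]
\end{thm}

\begin{proof}
The density of $X$ given $Y_n$ is at most $1/\alpha$, so the first inequality is Lemma~\ref{lem:tail} with $(S,T,a)=(X,Y_n,\alpha)$. For the second, take $\delta\equiv\Delta$ in~\eqref{eq:lambda}.
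\end{proof}

\begin{cor}[{\cite[Cor.~2]{UE}}]
Under the same assumptions, $H_{SI}^n(\Delta)\ge\breve H^U(\Delta/\alpha)$.
\end{cor}

\begin{proof}
We have $H^U\ge\breve H^U$.
\end{proof}

The argument in~\cite{UE} also shows along the way that $H_C^n(\Delta)\ge\Lambda(\Delta)$, and this too follows from Lemma~\ref{lem:tail}. Let $\delta(y)$ be the distortion of a conditional code given $Y_n=y$. The lemma, applied to the uniform law on $B_y$, gives $H(M|Y_n=y)\ge H^U(\delta(y)/\alpha)$, and we integrate over $y$.

\section{Illustrations and Discussion}\label{sec:disc}

One example shows that Theorem~\ref{thm:conv} improves on~\eqref{eq:lambda}. By Theorem~\ref{thm:ptp}, $H^U(1/4)=0$ and $H^U(1/8)=1$, while halfway between these distortions
\[
H^U(3/16)=h\Big(\frac{2+\sqrt2}{4}\Big)>0.6 .
\]
At $\Delta=3\alpha/16$, our lower bound therefore exceeds $0.6$ bit. In contrast $\Lambda(\Delta)\le0.5$, because $\delta$ may equal $\alpha/4$ on one half of $[0,1)$ and $\alpha/8$ on the other. Such time sharing is open to a conditional code, which is why revealing the SI to the encoder weakens the converse.

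The same numbers separate the two parts of Theorem~\ref{thm:q}. For $K=2$ and $\Delta=3/32$, the choice $(\Delta_1,\Delta_2)=(1/8,1/16)$ gives $H_C^q(\Delta)\le0.5$, whereas $H_{SI}^q(\Delta)>0.6$. So the equality of the two functions stated in \cite[Thm.~2]{UE} does require the convention that the lossless code may depend on $Y_q$.

In summary, the bounds of~\cite{UE} follow from the tail of the error for each index, which we computed exactly for the periodic code and bounded from below for every code. The exact value of $H_{SI}^n$ is not determined here. Since Lemma~\ref{lem:tail} asks only for a bounded conditional density, the converse also applies to other sources and SI models with that property.

\appendices
\section{Proof of Theorem~\ref{thm:ptp}}

Lemma~\ref{lem:tail} with $a=1$, together with the interval quantizers, gives
\[
H^U(\Delta)=\inf\Big\{H(P):\ \sum_ip_i^2\le4\Delta\Big\}.
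\]
In particular $H^U(0)=\infty$. This extremal problem was solved in~\cite{GL,HT}. A topological proof appears in~\cite{Har} and a perturbative one in~\cite{SakaiIwata}. We use a single sign change, in the manner of Karlin and Novikoff~\cite{KN}.

As $p$ runs from $1/(N+1)$ to $1/N$, the quantity $Np^2+(1-Np)^2$ increases strictly and continuously from $1/(N+1)$ to $1/N$. So the solution $p$ exists, is unique, depends continuously on $\Delta$ and tends to $0$ with $\Delta$. The function $h$ is continuous, with $h(1)=0$ and $h(p)\ge\log(1/p)$. All claims therefore follow once we show that
\begin{equation}\label{eq:goal}
\sum_ip_i^2\le Np^2+q^2\quad\Longrightarrow\quad H(P)\ge h(p).
\end{equation}

Let $F(t)=\sum_i(p_i\wedge t)$. Integrating term by term,
\begin{equation}\label{eq:ints}
\begin{split}
\int_0^1F(t)\,dt&=1-\frac12\sum_ip_i^2,\\
\int_0^1F(t)\,\frac{dt}{t}&=1+H(P)\ln2 .
\end{split}
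\end{equation}
The corresponding function for $P_p$ is
\[
F_*(t)=\min\{(N+1)t,\ Nt+q,\ 1\}.
\]
Suppose that $F(t)<F_*(t)$ for some $t$. Then $F(t)<(N+1)t$, so at most $N$ of the $p_i$ exceed $t$. For $u\ge t$ it follows that
\[
F(u)\le F(t)+N(u-t)\le\min\{(N+1)u,\ Nu+q\}.
\]
As $F\le1$, we conclude that $F(u)\le F_*(u)$. Thus for some $\tau\in[0,1]$, the difference $G=F-F_*$ is nonnegative on $(0,\tau)$ and nonpositive on $(\tau,1)$.

By~\eqref{eq:ints}, the hypothesis in~\eqref{eq:goal} says that $\int_0^1G\ge0$. If $\tau=0$, this forces $G=0$ almost everywhere, and $H(P)=h(p)$. If $\tau>0$, then $G(t)/t\ge G(t)/\tau$ on $(0,1)$, so
\[
\big(H(P)-h(p)\big)\ln2=\int_0^1\frac{G(t)}{t}\,dt
\ge\frac1\tau\int_0^1G(t)\,dt\ge0 .
\]
This proves~\eqref{eq:goal}. \hfill$\square$

\end{document}
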